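\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\barF}{\overline{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\eop}{\hfill$\square$\medskip}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Approximating the Mean Residual Life]{Sharp Limits on Local
Approximation of the Mean Residual Life}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\sc Abstract.}
We determine how well the mean residual life can be approximated at large
ages by a formula in the age, the survival function, the failure rate and
its first $n$ derivatives. The lifetimes considered have finite mean and a
Liouvillian survival function, as in the usual parametric models. Let
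$\log_k$ be the $k$-fold logarithm. A closed formula using at most $d$
exponentials and logarithms can be asymptotically correct for all such
lifetimes with some finite moment $EX(\log_kX)^\e$, $\e>0$, if and only if
$n+d\ge k$. Hence no closed formula is correct for the whole class. For a
positive Liouvillian gauge $g$, some Borel formula has relative error
$O(g(W)^{n+1})$ for every lifetime in the class if and only if
$\int^\infty g=\infty$. Here $e^{-W}$ is the tail integral of the survival
function.

\section{Introduction and Background}\label{sect:Intro}

Let $X$ be a lifetime with finite mean, survival function $\barF>0$ and
failure rate $r=-\barF\,'/\,\barF$. Its mean residual life is
\[
   m(t)=E(X-t\mid X>t)=\frac{I(t)}{\barF(t)},\qquad
   I(t)=\int_t^\infty\barF(v)\,dv .
\]
Put $s=1/r$, $R=-\log\barF$ and $W=-\log I$. Thus $R$ is the cumulative
hazard, and $W$ is, up to an additive constant, the cumulative hazard of
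the equilibrium distribution. These functions satisfy
\begin{equation}
   W'=1/m,\qquad R=W+\log m,\qquad rm=1+m'.
\label{basic}
\end{equation}

Calabria and Pulcini (1987) and Chaubey and Sen (1999) related the
behaviour of $m$ at large ages to that of $r$. Bradley and Gupta (2003)
showed that $m\sim s/(1-s')$ when $s'$ has a limit less than $1$. Under
further conditions, which force $s'\to0$, they gave an expansion with
partial sums
\begin{equation}
   m_n=s+\Theta s+\cdots+\Theta^ns,\qquad \Theta=s\,\frac{d}{dt}.
\label{BG}
\end{equation}
They suggested that their class of distributions might be the largest one
that can be treated using only the failure rate and its derivatives.

This paper finds how large a class a formula with $n$ derivatives can cover
(\S\ref{sect:Limit}) and how small its error can be (\S\ref{sect:Asym}).
We work in a class $\cL$ of non-oscillating lifetimes, defined below, which
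is the union of classes $\cL_0\subset\cL_1\subset\cdots$ of successively
heavier tails. The approximation $s/(1-s')$ covers $\cL_0$. We show that a
closed formula can cover $\cL_k$ exactly when the number of derivatives
plus the number of transcendental quantities in it is at least $k$
(Corollary~\ref{Cor:Trade}). For arbitrary Borel formulae, we show that an
integral test decides which Liouvillian error bounds can be attained on
$\cL$ (Corollary~\ref{Cor:Test}). The relative error $(W\log W)^{-n-1}$ can
be attained, for example, whereas $(W(\log W)^{1+\e})^{-n-1}$ cannot. On
the Weibull-type tails in $\cL$, the error of (\ref{BG}) has the best
possible power of $R$ (Corollary~\ref{Cor:Weibull}).

Local approximations to tail integrals have a long history; see Gray and
Wang (1991), and George and Safouhi (2026) for a recent account. The
iteration in \S\ref{sect:Limit} is the one used by Zlatanov (2024) to bound
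tail probabilities, and its one-step case is the asymptotic integration of
Rosenlicht (1983b). On the negative side, Delahaye and Germain-Bonne (1982)
proved that no algorithm accelerates all logarithmically convergent
sequences. Such diagonal arguments do not produce counterexamples in closed
form, and all of ours are in closed form. Closest to our first lower bound
is the theory of gaps in $H$-fields of Aschenbrenner, van den Dries and van
der Hoeven (2013, 2017). It is implicit there that no single rational
differential expression gives asymptotic integrals at all logarithmic
depths. Freni (2025) studies asymptotic integration in exponential
o-minimal theories. Comparing the number of independent growth orders with
a transcendence degree goes back to Rosenlicht (1983b). To our knowledge,
the exact exchange between derivatives and transcendental quantities is
new, as is the integral test.

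We now fix the setting. Put $\ell_0=t$, $\ell_{j+1}=\log\ell_j$, and
\[
   \gamma_j=\ell_{j+1}'=\frac1{\ell_0\ell_1\cdots\ell_j},
   \qquad\text{so that}\qquad
   \frac{\gamma_j'}{\gamma_j}=-(\gamma_0+\cdots+\gamma_j).
\]
We write $a\asymp b$ if $a/b$ has a finite positive limit. A {\em Hardy
field} is a field of germs at $+\infty$ of real functions that is closed
under differentiation. We use the following facts. For the first three see
Rosenlicht (1983a,b), and for (H3) also Lion, Miller and Speissegger (2003).

\begin{itemize}
\item[(H1)] Every element of a Hardy field has a limit in
$[-\infty,\infty]$. Hence an integrable element is $o(b)$ for every
positive non-integrable element $b$. Also, L'H\^opital's rule can be read
backwards: $\lim a'/b'=\lim a/b$ if $b\to\infty$, or if $a,b\to0$ and
$b\ne0$. Taking an element that tends to $\infty$ as the independent
variable gives another Hardy field.
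\item[(H2)] Every Hardy field lies in one that contains $\R(t)$, is real
closed, and is closed under exponentiation and integration, and hence under
logarithms. The elements of the smallest such field are called
{\em Liouvillian}.
\item[(H3)] A Liouvillian germ that tends to $\infty$ exceeds some $\ell_k$.
\item[(H4)] Some Hardy field contains a germ $\sigma\to\infty$ with
$\sigma=o(\ell_k)$ for every $k$. One may take the inverse of a
transexponential germ of Boshernitzan (1986).
\end{itemize}

Let $\cL$ be the class of lifetimes with finite mean whose survival
function is positive and Liouvillian. It contains every lifetime with
finite mean whose density is eventually positive and {\em elementary}, that
is, built from real algebraic functions, $\exp$ and $\log$. The gamma,
Weibull, Gompertz, lognormal, Pareto and Burr models are examples. Let
$\cL_k$ consist of the lifetimes in $\cL$ with $I=O(\ell_k^{-\e})$ for some
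$\e>0$. Equivalently, $\ell_{k+1}=O(W)$, or $EX\ell_k(X+C)^\e<\infty$ for
some $\e>0$ and large $C$. By (H3), $\cL=\bigcup_k\cL_k$.

A {\em formula of order} $n$ is a Borel function $\Phi:\R^{n+3}\to\R$. For
a given lifetime we evaluate it at
\[
   J(t)=\big(t,\barF(t),r(t),r'(t),\dots,r^{(n)}(t)\big),
\]
and denote the result by $\Phi$ as well. An explicit expression is given
the value $0$ where it is undefined. Implied constants and thresholds may
always depend on the lifetime.

\section{Limiting Behaviour}\label{sect:Limit}

In this section we ask only that $\Phi\sim m$, but we require $\Phi$ to be
in closed form. Call a formula {\em closed, of cost at most} $d$, if it has
the following two properties.
\begin{itemize}
\item[(i)] It is definable, with parameters, in an o-minimal expansion of
the real exponential field.
\item[(ii)] There are finitely many connected definable open sets, with
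dense union, on each of which $\Phi$ is analytic and generates, together
with all its partial derivatives, a field of transcendence degree at most
$d$ over the rational functions.
\end{itemize}
By Wilkie (1996), this covers every expression built from arithmetic
operations, radicals, finitely many case distinctions by inequalities, and
$d$ evaluations of $\exp$ or $\log$. By Speissegger (1999), special
functions such as the error function and the exponential integral may also
be used, at finite cost. We call $\Phi$ {\em age-free} if, like (\ref{BG}),
it does not depend on its first argument.

By (\ref{basic}), $1/m$ is a fixed point of the iteration
\begin{equation}
   \rho_{i+1}=r+\rho_i'/\rho_i .
\label{iter}
\end{equation}
One step from $\rho_0=r$ gives $1/\rho_1=s/(1-s')$. Each further step
reaches one more of the classes $\cL_k$, and so does each logarithm in the
starting value.

\begin{Thm}\label{Thm:Iter}
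Let $0\le j\le k$, and choose $C$ with $\ell_j(C)\ge1$. Start the
iteration~\textup{(\ref{iter})} from
\[
   \rho_j=\gamma_j\qquad\text{or from}\qquad
   \rho_j=\frac{r}{\ell_1(s+C)\cdots\ell_j(s+C)} .
\]
Then $m\sim1/\rho_{k+1}$ for every lifetime in $\cL_k$.
\end{Thm}

\noindent{\bf Proof.} Put $\mu=1/m=W'$. For a positive Liouvillian germ
$\rho$, (\ref{basic}) gives
\[
   \rho^+:=r+\rho'/\rho=\big(W+\log(\rho/\mu)\big)'.
\]
Call $\rho$ {\em good} if $\log(\rho/\mu)=o(W)$. In that case
$\rho^+\sim\mu$ by (H1), and $\rho^+$ is good as well.

Suppose that $\rho\asymp\gamma_i$. We claim that $\rho$ is good or
$\rho^+\asymp\gamma_{i+1}$, and that $\rho$ is good if $i=k$.

First let $\gamma_i=O(\mu)$, which holds for $i=k$ because
$\ell_{k+1}=O(W)$. Since $\mu/W^2$ is integrable, it is $o(\gamma_i)$. Thus
$\log(\rho/\mu)=O(\log W)$, and $\rho$ is good.

Otherwise $\mu=o(\gamma_i)$. Since $\gamma_i/\ell_{i+1}^2$ is integrable,
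it is $o(\mu)$, and so $0\le\log(\gamma_i/\mu)\le2\ell_{i+2}$ for large
$t$. If $\ell_{i+2}=o(W)$, then $\rho$ is good. If not, then
$W=O(\ell_{i+2})$. Hence $\mu=O(\gamma_{i+1})$ and
$\log(\gamma_i/\mu)\ge\ell_{i+2}-O(1)$. It follows that
$W+\log(\rho/\mu)\asymp\ell_{i+2}$, so $\rho^+\asymp\gamma_{i+1}$. This
proves the claim.

It remains to show that the second starting value is good or is
$\asymp\gamma_j$. If $X\in\cL_0$, then $m=O(t)$, so $m'$ has a finite
nonnegative limit and $r\asymp\mu$. Hence $s=O(t)$ and
$\log(\rho_j/\mu)=O(\ell_2)=o(W)$. If $X\notin\cL_0$, then $W=o(\ell_1)$
and $t^{-2}\le\mu\le t^{-1}$ for large $t$. Hence
$R=W-\log\mu\asymp\ell_1$, so that $s\asymp t$ and $\rho_j\asymp\gamma_j$.
\eop

Both formulae in Theorem~\ref{Thm:Iter} use $j$ logarithms. The first has
order $k-j$. The second has order $k+1-j$ and is age-free. We shall prove
that neither count can be lowered.

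Fix $k$, put $N=k+2$ and $x=\ell_{k+1}(t)$, and consider the lifetimes
given for large $t$ by
\begin{equation}
   \barF(t)=\gamma_k(t)\,e^{-H(x)},\qquad
   H(x)=\sum_{i=0}^Nc_ix^{1-i},\qquad c_0>0 .
\label{family}
\end{equation}
Here $I=\int_x^\infty e^{-H}\sim e^{-H(x)}/c_0\asymp\ell_k^{-c_0}$. So these
lifetimes lie in $\cL_k$, and
\begin{equation}
   \gamma_km\to1/c_0,\qquad r=\gamma_0+\cdots+\gamma_k+\gamma_kH'(x).
\label{famr}
\end{equation}
A correct formula must therefore recover $c_0$. The idea is that the data
up to $r^{(k-1)}$ are algebraically used up by $k+2$ independent orders of
growth. Recovering $c_0$ then costs one transcendental quantity, and each
missing derivative costs another.

To make this precise, fix an o-minimal expansion of the real exponential
field. We use cell decomposition and definable choice, as in van den Dries
(1998), and the fact that definable germs in one variable form a Hardy
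field. Say that a statement about $(c,t)$ holds {\em ultimately} if it holds
for all large $c_0$, all large $c_1$, \dots, all large $c_N$ and all large
$t$, where each threshold may depend on the preceding variables. Use the
same word for statements about $c$ alone.

By o-minimality, each definable statement or its negation holds ultimately.
By cell decomposition, a definable statement that holds ultimately holds on
a nonempty open set, and a definable function is ultimately $C^p$ for each
given $p$. Thus the definable functions of $(c,t)$, identified when they
are ultimately equal, form a field $K$ with commuting partial derivatives.
A prime denotes $\partial/\partial t$, and we put
$\delta=\gamma_k^{-1}\partial/\partial t$, which is differentiation with
respect to $x$. Limits and order symbols for elements of $K$ refer to
$t\to\infty$ with $c$ fixed, and are required to hold ultimately in $c$.

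Let $\cO$ be the set of $a\in K$ with $a=O(\ell_k^\eta)$ for all $\eta>0$.
Let $\fo$ be the set of $a\in K$ with $a=O(\ell_k^{-\eta})$ for some
$\eta=\eta(c)>0$. If $a\notin\cO$, then $1/a\in\fo$, so $\cO$ is a
valuation ring with maximal ideal $\fo$. It contains $\R(x)$. We write
$a\equiv b$ for $a-b\in\fo$.

\begin{Lem}\label{Lem:Small}
If $a\in K$ has the finite limit $L(c)$, then
$\partial a/\partial c_i\to\partial L/\partial c_i$. The derivations
$\partial/\partial c_i$ and $\delta$ map $\fo$ into $\fo$ and $\cO$ into
$\cO$.
\end{Lem}

\noindent{\bf Proof.} Write $\partial=\partial/\partial c_i$. Since $L$ is
definable, we may assume that $L=0$. Suppose that $\partial a\not\to0$. By
definable choice and cell decomposition, there is a nonempty open set of
parameters on which $a\to0$, and there are continuous functions $\eta>0$
and $T$ on it such that $a$ is $C^1$ and $|\partial a|\ge\eta(c)$ for
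$t>T(c)$. Take a compact segment in this set parallel to the $c_i$-axis. By
the mean value theorem, the difference of the values of $a$ at its ends
stays bounded away from $0$ as $t\to\infty$. This contradicts $a\to0$.

Now let $a\in\fo$, and choose a definable $\eta(c)>0$ with
$ae^{\eta x}\to0$. By the first part,
$e^{\eta x}(\partial a+ax\,\partial\eta)\to0$, so $\partial a\in\fo$. By
(H1), $\delta a=o(e^{-\eta x})$, so $\delta a\in\fo$. Finally, suppose that
$a\in\cO$ and $\partial a\notin\cO$. Then $b=1/\partial a\in\fo$, and
$1=\partial(ab)-a\,\partial b\in\fo$, which is absurd. The same argument
applies to $\delta$.
\eop

Put $h_p=H^{(p)}(x)$. The Wronskian of $x,1,x^{-1},\dots,x^{1-N}$ is a
nonzero multiple of a power of $x$, so $(t,h_0,\dots,h_N)$ is a system of
coordinates. Let $V_p=\partial/\partial h_p$ in this system, and put
$V_{-1}=0$. Each $V_p$ is a combination of the $\partial/\partial c_i$ with
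coefficients in $\R(x)$. It therefore preserves $\fo$ and $\cO$, and
induces a derivation of the residue field $\cO/\fo$. Note that
\begin{equation}
   \partial/\partial c_0=xV_0+V_1,\qquad \partial/\partial c_1=V_0 .
\label{c0c1}
\end{equation}
On elements killed by $V_N$ we have $\delta=\partial_x+\sum_{p<N}h_{p+1}V_p$,
where $\partial_x$ is taken with $h_0,\dots,h_N$ fixed. Hence
\begin{equation}
   V_p\,\delta a=\delta V_pa+V_{p-1}a\qquad(0\le p\le N)
   \qquad\text{if }V_Na=0.
\label{comm}
\end{equation}

\begin{Lem}\label{Lem:Orders}
For the lifetimes~\textup{(\ref{family})}, start the
iteration~\textup{(\ref{iter})} from $\rho_0=r$ or, if $k\ge1$, from
$\rho_0=1/t$. Then $\rho_k/\gamma_k\equiv1+h_1$. Moreover, a product
$\barF^{\,b}\rho_0^{a_0}\cdots\rho_k^{a_k}$ with integer exponents is a
unit of $\cO$ only if all the exponents are zero.
\end{Lem}

\noindent{\bf Proof.} We show by induction that $\rho_i/\gamma_i\equiv1$
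for $i<k$ and $\rho_i/\gamma_i\equiv1+h_1$ for $i=k$. Note that
$\gamma_j/\gamma_i\in\fo$ for $i<j\le k$, so the case $i=0$ follows from
(\ref{famr}). If $i<k$ and $\rho_i=\gamma_ia$ with $a\equiv1$, then
\[
   \rho_{i+1}=\gamma_{i+1}+\cdots+\gamma_k+\gamma_k(h_1+\delta a/a),
\]
and $\delta a/a\in\fo$ by Lemma~\ref{Lem:Small}. This completes the
induction.

Since $h_1\to c_0$, the given product is $\asymp\prod_{j\le k}\ell_j^{-e_j}$,
where $e_j=b+a_j+\cdots+a_k$ for $j<k$ and $e_k=b+a_k+bc_0$. If it is a
unit, then every $e_j$ vanishes for all large $c_0$. This gives $b=0$, and
then $a_k=\cdots=a_0=0$.
\eop

\begin{Thm}\label{Thm:Cost}
Let $\Phi$ be a closed formula of order $n$ and cost at most $d$. If
$\Phi\sim m$ for all the lifetimes~\textup{(\ref{family})}, then
$n+d\ge k$. If $\Phi$ is also age-free, then $n+d\ge k+1$.
\end{Thm}

\noindent{\bf Proof.} Put $q=k$ if $\Phi$ is age-free, and $q=k-1$
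otherwise. We must show that $d\ge q-n+1$, so we may assume that $n\le q$.
Form $K$ in the structure in which $\Phi$ is definable.

{\em Step 1: a field of small transcendence degree.} The derivative
$R^{(i)}$ is $\gamma_k^ih_i$ plus a function of $t,h_0,\dots,h_{i-1}$. So
$(c,t)\mapsto J$ is an open map, and $J$ cannot ultimately lie in a nowhere
dense set. It therefore ultimately lies in one of the open sets in (ii),
and the partial derivatives of $\Phi$, evaluated at $J$, are elements of
$K$. Let $K_0$ be the field generated over $\R$ by $\Phi$, these partial
derivatives, and the $k+2$ elements
\[
   \barF,r,\dots,r^{(k)}\quad\text{(age-free case)},\qquad
   t,\barF,r,\dots,r^{(k-1)}\quad\text{(otherwise)}.
\]
Polynomial relations with real coefficients survive evaluation at $J$, so
\begin{equation}
   \operatorname{trdeg}_\R K_0\le k+2+d .
\label{trdeg}
\end{equation}
In the age-free case we use here that the first coordinate is
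transcendental over any field of functions independent of it. Since
$q+1<N$, the derivation $V_N$ kills $K_0$. Take $\rho_0=r$ in the age-free
case and $\rho_0=1/t$ otherwise. Then $\rho_0,\dots,\rho_k\in K_0$.

{\em Step 2: auxiliary elements.} Put $\phi=\gamma_k\Phi$. By hypothesis
$\phi\to1/c_0$, so $\phi$ is a unit of $\cO$. Define
\[
   y_0=\rho_k\Phi,\qquad y_1=r\Phi-\Phi',\qquad
   y_{i+1}=\Phi\,y_i'\quad(i\ge1).
\]
For $i\ge1$, the element $y_i$ involves no derivative of $r$ beyond
$r^{(n+i)}$. Hence $y_0,\dots,y_{q-n}\in K_0$. By Lemma~\ref{Lem:Orders}
and (\ref{famr}),
\[
   y_0\equiv(1+h_1)\phi,\qquad y_1=h_1\phi-\delta\phi,\qquad
   y_{i+1}=\phi\,\delta y_i .
\]
So all these elements lie in $\cO$. Since $\delta\phi\to0$ by (H1),
\begin{equation}
   y_0\to1+1/c_0,\qquad y_1\to1 .
\label{ylim}
\end{equation}

Define the {\em level} of $a\in\cO$ to be the largest $l$ with
$V_la\not\equiv0$, or $-1$ if there is none. Let $p$ be the level of
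$\phi$, so that $p\le n+1$. By Lemma~\ref{Lem:Small},
$\partial\phi/\partial c_0\to-1/c_0^2$. Hence $p\ge0$ by (\ref{c0c1}). The
level of $y_0$ is at most $p+1$.

We claim that $y_i$ has level exactly $p+i$ for $1\le i\le q-n$. For
$l\ge p+1$, (\ref{comm}) and Lemma~\ref{Lem:Small} give
\[
   V_ly_1\equiv(V_lh_1)\phi-V_{l-1}\phi .
\]
This is $\equiv0$ if $l>p+1$. If $l=p+1$ and $p\ge1$, it is
$-V_p\phi\not\equiv0$. If $l=1$ and $p=0$, it is
$\phi-\partial\phi/\partial c_1$, which tends to $1/c_0$ by
Lemma~\ref{Lem:Small} and so is not in $\fo$. This proves the claim for
$i=1$. If $1\le i<q-n$ and $y_i$ has level $p+i$, then for $l\ge p+i+1$ we
have
\[
   V_ly_{i+1}=(V_l\phi)\,\delta y_i+\phi\,\delta V_ly_i+\phi V_{l-1}y_i
   \equiv\phi V_{l-1}y_i .
\]
The claim follows by induction.

{\em Step 3: the residues of $y_0,\dots,y_{q-n}$ are algebraically
independent over $\R$.} If a real polynomial $P$ has $P(y_0)\in\fo$, then
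(\ref{ylim}) gives $P(1+1/c_0)=0$ for all large $c_0$, so $P=0$. This
settles the case $q=n$.

Let $q>n$. If the residues of $y_0$ and $y_1$ were dependent, some
irreducible $P(Y_0,Y_1)$ would have $P(y_0,y_1)\in\fo$. Then
$P(1+1/c_0,1)=0$ for all large $c_0$, so $P$ would be a constant multiple
of $Y_1-1$. But $y_1\not\equiv1$, because $y_1$ has level $p+1$.

For $2\le i\le q-n$, the derivation $V_{p+i}$ kills the residues of
$y_0,\dots,y_{i-1}$. It therefore kills everything algebraic over the field
they generate. It does not kill the residue of $y_i$, which is thus
transcendental over that field.

{\em Step 4: counting.} Consider a nonzero real polynomial in
\[
   \barF,\rho_0,\dots,\rho_k,\ y_0,\dots,y_{q-n},
\]
and collect its terms according to the monomials in the first $k+2$
elements. By Step 3, each coefficient that occurs is a unit of $\cO$. By
Lemma~\ref{Lem:Orders}, distinct monomials have distinct valuations. So the
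sum is not zero. Thus $K_0$ contains $(k+2)+(q-n+1)$ algebraically
independent elements, and (\ref{trdeg}) gives $q-n+1\le d$.
\eop

\begin{Cor}\label{Cor:Trade}
Let $n,d,k$ be nonnegative integers. There is a closed formula of order $n$
and cost at most $d$ with $\Phi\sim m$ throughout $\cL_k$ if and only if
$n+d\ge k$. For $n\ge1$, there is an age-free one if and only if
$n+d\ge k+1$. No closed formula, of any order and any finite cost,
satisfies $\Phi\sim m$ for all lifetimes in $\cL$ with elementary density.
\end{Cor}

\noindent{\bf Proof.} For sufficiency, apply Theorem~\ref{Thm:Iter} with
$j=\max(k-n,0)$, or with $j=\max(k+1-n,0)$ in the age-free case. Necessity
is Theorem~\ref{Thm:Cost}. For the last assertion take $k=n+d+1$ in
(\ref{family}).
\eop

Since Theorem~\ref{Thm:Iter} uses only logarithms, the same thresholds hold
if $d$ simply counts evaluations of $\exp$ and $\log$.

\section{Asymptotic Expansion}\label{sect:Asym}

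We now admit arbitrary Borel formulae and ask for the smallest possible
error. If $Q$ is the inverse function of $R$, then
\begin{equation}
   m(Q(u))=\int_u^\infty e^{u-v}Q'(v)\,dv,\qquad
   \Theta^is=Q^{(i+1)}(R),
\label{quantile}
\end{equation}
and (\ref{BG}) arises from integration by parts. The following lemma is
that computation of Bradley and Gupta, with a remainder estimate suited to
Hardy fields.

\begin{Lem}\label{Lem:IP}
Let $Q$ belong to a Hardy field, with $Q(u)\to\infty$ and $Q(u)=O(u^A)$ for
some $A>0$. Then for each $i\ge1$ we have $Q^{(i+1)}=O(u^{-i}Q')$ and
\[
   \int_u^\infty e^{u-v}Q'(v)\,dv
   =Q'(u)+\cdots+Q^{(i)}(u)+O\big(u^{-i}Q'(u)\big).
\]
\end{Lem}

\noindent{\bf Proof.} Enlarge the field as in (H2), and put
$b_i=u^iQ^{(i+1)}/Q'$. By (H1), $u^{-2}=o(Q')$ and $Q'=O(u^{A-1})$. So
$\log Q'=O(\log u)$, and $b_1$ is bounded. If $b_i$ is bounded, comparison
with $\log u$ gives $ub_i'\to0$. Then $b_{i+1}=ub_i'+(b_1-i)b_i$ is bounded
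too. This proves the first assertion.

After $i$ integrations by parts, the remainder is
$\int_u^\infty e^{u-v}Q^{(i+1)}(v)\,dv$. If $|b_1|\le B$, then
$Q'(v)\le Q'(u)(1+v-u)^B$ for large $u$ and $v\ge u$. The second assertion
follows.
\eop

In particular, for every $\beta>0$,
\begin{equation}
   m_n/m-1=O(R^{-n-1})\qquad\text{if $X\in\cL$ and $R\asymp t^\beta$}.
\label{BGrate}
\end{equation}
For heavier tails this fails. For a Pareto distribution, $s'$ is a positive
constant and $m_n/m-1=-(s')^{n+1}$ does not even tend to zero.

Two changes lead to the optimal error. First, we measure age on a clock
$\sigma$ so slow that every tail in $\cL$ looks light. The resulting leading
term is $1/(r+\sigma''/\sigma')$, in which $-\sigma''/\sigma'$ plays the
part of the element $\lambda$ of Aschenbrenner, van den Dries and van der
Hoeven (2017, Chapter 11). Second, we keep that part of the first omitted
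term which the available derivatives predict.

\begin{Thm}\label{Thm:Upper}
Let $n,j\ge0$, and let $\sigma$ be as in \textup{(H4)}. Put
$u=R+\log\sigma'$ and $z=\ell_j(u)$. Then
\begin{equation}
   \Phi=\frac1{\sigma'(t)}\bigg\{\sum_{i=1}^{n+2}\frac{d^i\sigma}{du^i}
   -\ell_j'(u)^{n+2}\,\frac{d^{n+2}\sigma}{dz^{n+2}}\bigg\}
\label{best}
\end{equation}
is a formula of order $n$, and $\Phi/m-1=O(\gamma_j(W)^{n+1})$ for every
lifetime in $\cL$. With $\sigma=\ell_{j+k+2}$ instead, the formula is
closed, and the same estimate holds for every lifetime in $\cL_k$.
\end{Thm}

\noindent{\bf Proof.} By the chain rule, $d^i\sigma/du^i$ is a linear
combination of the derivatives $d^p\sigma/dz^p$ with $1\le p\le i$. The
coefficients depend only on $u$, and the last one is $\ell_j'(u)^i$. So the
derivative of order $n+2$ cancels in (\ref{best}). What remains is a Borel
function of $t,R,R',\dots,R^{(n+1)}$, and hence a formula of order $n$. It
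is closed if $\sigma$ is an iterated logarithm.

By (H2), all the germs involved lie in one Hardy field. In both cases of the
theorem, $\sigma=o(\ell_j(W))$; in the first case this uses (H3). Hence
$\sigma'=o(W')$. Also $W'/W^2=o(\sigma')$, by integrability. Therefore
\[
   u=W-\log(W'/\sigma')=W+O(\log W).
\]
It follows that $\sigma=o(z)$, $\sigma=o(u)$ and
$\gamma_j(u)\sim\gamma_j(W)$.

Write $\sigma=Q(u)$. Since $\barF=e^{-u}\sigma'$, Lemma~\ref{Lem:IP} gives
\[
   \sigma'm=\int_u^\infty e^{u-v}Q'(v)\,dv
   =\sum_{i=1}^{n+2}Q^{(i)}(u)+O\big(u^{-n-2}Q'(u)\big),
\]
and in particular $\sigma'm\sim Q'(u)$. Applying the first assertion of
Lemma~\ref{Lem:IP} to $\sigma$ as a function of $z$, we get
\[
   \ell_j'(u)^{n+2}\,\frac{d^{n+2}\sigma}{dz^{n+2}}
   =O\bigg(\frac{\ell_j'(u)^{n+2}}{z^{n+1}}\,\frac{d\sigma}{dz}\bigg)
   =O\big(\gamma_j(u)^{n+1}Q'(u)\big).
\]
As $u^{-n-2}=o(\gamma_j(u)^{n+1})$, the estimate follows.
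\eop

By Corollary~\ref{Cor:Trade}, no closed formula has this property on all
of $\cL$.

For the matching lower bound we use, as is usual in optimal recovery, pairs
of lifetimes that present the same data. Such a pair agrees at only one
age, while the error bound may set in at an age that depends on the
lifetime. A measure argument removes this difficulty.

Let $z(u)$ be $\ell_j(u)$ with $j\ge1$, or a positive power of $u$. Fix an
integer $M\ge n+3$. For $c\in(0,\infty)^{n+3}$, let $X_c$ be a lifetime
whose cumulative hazard is, at large ages, the inverse of
\begin{equation}
   Q_c(u)=z(u)^M\sum_{i=0}^{n+2}c_i\,z(u)^{-i}.
\label{Qc}
\end{equation}
Since $z(R)$ is algebraic in $t$, the density of $X_c$ is elementary. By
(\ref{quantile}) and Lemma~\ref{Lem:IP}, the mean is finite and
$\log m=O(\log R)$. Hence $X_c\in\cL$ and $W\sim R$.

\begin{Thm}\label{Thm:Lower}
Let $\Phi$ be any formula of order $n$, and put
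$\Delta=(z'/z)^{n+1}z^{-n-2}$. Then for Lebesgue almost every $c$, the
lifetime $X_c$ satisfies
\[
   \limsup_{t\to\infty}\frac{|\Phi/m-1|}{\Delta(R)}>0 .
\]
\end{Thm}

\noindent{\bf Proof.} For large integers $\nu$, let $\Phi_\nu(c)$ and
$m_\nu(c)$ be the values of $\Phi$ and $m$ for $X_c$ at the age $Q_c(\nu)$.
Both are Borel functions of $c$. The first is determined by $\nu$ and
$Q_c(\nu),Q_c'(\nu),\dots,Q_c^{(n+1)}(\nu)$. Integrating (\ref{quantile})
by parts gives
\[
   m_\nu(c)=\int_\nu^\infty e^{\nu-v}\big(Q_c(v)-Q_c(\nu)\big)\,dv .
\]

Suppose that the theorem fails. By Egorov's theorem, there is a bounded
measurable set $A$ of positive measure on which
$\Phi_\nu/m_\nu-1=o(\Delta(\nu))$ uniformly. On $A$ we also have
$Q_c'=O((z^M)')$ uniformly. So (\ref{quantile}) and Lemma~\ref{Lem:IP} give
$m_\nu(c)=O(z^{M-1}z')$ uniformly, where $z$ and $z'$ are evaluated at
$\nu$. Therefore
\begin{equation}
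   \sup_{c\in A}|\Phi_\nu(c)-m_\nu(c)|=o\big(z^M(z'/z^2)^{n+2}\big).
\label{uniform}
\end{equation}

Let $b_\nu\in\R^{n+3}$ be the coefficient vector of the polynomial
$(1/z(\nu)-Y)^{n+2}$ in $Y$. These vectors are bounded. By Steinhaus's
theorem, the difference set $A-A$ contains a neighbourhood of the origin.
So there is a fixed $\eta>0$ such that, for every large $\nu$, some
$c,\tilde c\in A$ satisfy $\tilde c-c=\eta b_\nu$. For this pair,
\[
   Q_{\tilde c}(v)-Q_c(v)
   =\eta\,z(v)^M\bigg(\frac1{z(\nu)}-\frac1{z(v)}\bigg)^{n+2}.
\]
The right side and its first $n+1$ derivatives vanish at $v=\nu$. Hence
$\Phi_\nu(\tilde c)=\Phi_\nu(c)$. The right side is also positive and
increasing for $v>\nu$. Keeping only the range $v\ge\nu+1$ in the integral,
we find
\[
   m_\nu(\tilde c)-m_\nu(c)
   \ge\frac\eta e\,z(\nu)^M
   \bigg(\frac1{z(\nu)}-\frac1{z(\nu+1)}\bigg)^{n+2}
   \sim\frac\eta e\,z^M\Big(\frac{z'}{z^2}\Big)^{n+2}.
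\]
This contradicts (\ref{uniform}).
\eop

The last two theorems leave no Liouvillian gauge undecided.

\begin{Cor}\label{Cor:Test}
Let $n\ge0$, and let $g$ be a positive Liouvillian germ. There is a formula
of order $n$ such that
\[
   \Phi/m-1=O\big(g(W)^{n+1}\big)\qquad\text{for every lifetime in $\cL$}
\]
if and only if $\int^\infty g=\infty$. If the integral converges, then
every formula of order $n$ violates this bound for some lifetime with
elementary density and eventually increasing failure rate.
\end{Cor}

\noindent{\bf Proof.} If the integral diverges, (H3) gives
$\ell_{j+1}=o(\int^tg)$ for some $j$. Then $\gamma_j=o(g)$ by (H1), and
Theorem~\ref{Thm:Upper} applies.

If it converges, (H3) gives $\int_t^\infty g=o(\ell_j^{-2})$ for some
$j\ge1$. Then $g=o(\gamma_j\ell_j^{-2})$ by (H1). Take $z=\ell_j$ in
Theorem~\ref{Thm:Lower}, so that $\Delta=\gamma_j^{n+1}\ell_j^{-n-2}$. We
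have $g^{n+1}=o(\Delta)$ and $\Delta(W)\sim\Delta(R)$, so the bound fails
for almost every $X_c$. Finally, $Q_c'$ is a positive Liouvillian germ
tending to $0$. It is therefore eventually decreasing, and $r=1/Q_c'(R)$ is
eventually increasing.
\eop

We end by returning to the range in which (\ref{BGrate}) holds.

\begin{Cor}\label{Cor:Weibull}
Let $n\ge0$ and $\beta,\e>0$, and consider the lifetimes in $\cL$ with
$R\asymp t^\beta$. For each of them, the sum~\textup{(\ref{BG})} has
relative error $O(R^{-n-1})$. No formula of order $n$ has relative error
$O(R^{-n-1-\e})$ for each of them.
\end{Cor}

\noindent{\bf Proof.} The first assertion is (\ref{BGrate}). For the
second, take $z=u^{1/(\beta M)}$ in (\ref{Qc}), with $M\ge n+3$ so large
that $(n+2)/(\beta M)<\e$. Then $R\asymp t^\beta$ and
$u^{-n-1-\e}=o(\Delta(u))$, so Theorem~\ref{Thm:Lower} applies.
\eop

\section*{References}

{\small
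\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Aschenbrenner, M., van den Dries, L. and van der Hoeven, J. (2013).
Toward a model theory for transseries, {\em Notre Dame J. Form. Log.},
{\bf 54}, 279--310.

\item Aschenbrenner, M., van den Dries, L. and van der Hoeven, J. (2017).
{\em Asymptotic Differential Algebra and Model Theory of Transseries},
Princeton University Press.

\item Boshernitzan, M. (1986). Hardy fields and existence of
transexponential functions, {\em Aequationes Math.}, {\bf 30}, 258--280.

\item Bradley, D.~M. and Gupta, R.~C. (2003). Limiting behaviour of the
mean residual life, {\em Ann. Inst. Statist. Math.}, {\bf 55}, 217--226.

\item Calabria, R. and Pulcini, G. (1987). On the asymptotic behaviour of
the mean residual life function, {\em Reliability Engineering}, {\bf 19},
165--170.

\item Chaubey, Y.~P. and Sen, P.~K. (1999). On smooth estimation of mean
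residual life, {\em J. Statist. Plann. Inference}, {\bf 75}, 223--236.

\item Delahaye, J.-P. and Germain-Bonne, B. (1982). The set of
logarithmically convergent sequences cannot be accelerated, {\em SIAM J.
Numer. Anal.}, {\bf 19}, 840--844.

\item van den Dries, L. (1998). {\em Tame Topology and O-minimal
Structures}, Cambridge University Press.

\item Freni, P. (2025). Absorbed types and derivations in exponential
o-minimal theories, arXiv:2511.13447.

\item George, J.~J. and Safouhi, H. (2026). Efficient recursive evaluation
of Gaussian, gamma, and inverse Gaussian tail probabilities,
arXiv:2611.19782.

\item Gray, H.~L. and Wang, S. (1991). A general method for approximating
tail probabilities, {\em J. Amer. Statist. Assoc.}, {\bf 86}, 159--166.

\item Lion, J.-M., Miller, C. and Speissegger, P. (2003). Differential
equations over polynomially bounded o-minimal structures, {\em Proc. Amer.
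Math. Soc.}, {\bf 131}, 175--183.

\item Rosenlicht, M. (1983a). Hardy fields, {\em J. Math. Anal. Appl.},
{\bf 93}, 297--311.

\item Rosenlicht, M. (1983b). The rank of a Hardy field, {\em Trans. Amer.
Math. Soc.}, {\bf 280}, 659--671.

\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal
structure, {\em J. Reine Angew. Math.}, {\bf 508}, 189--211.

\item Wilkie, A.~J. (1996). Model completeness results for expansions of
the ordered field of real numbers by restricted Pfaffian functions and the
exponential function, {\em J. Amer. Math. Soc.}, {\bf 9}, 1051--1094.

\item Zlatanov, N. (2024). A method for bounding tail probabilities,
arXiv:2402.13662.

\end{list}}

\end{document}
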